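# Segment-Specific Menus Versus a Uniform Tariff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-product monopolist can design an optimal menu for each market segment, or offer one menu to everybody. We bound the loss from the second policy. Utility is linear in quantities, and goods can be withheld at no cost. In each segment, the revenue from each good is concave in its price conditional on the other values, over a price range common to all segments. Costs may be any continuous function compatible with these assumptions, and values may be correlated. Our main result is that a single cost-plus tariff earns at least a fraction $1/(17\ln 4d)$ of the profit from the optimal segment-specific mechanisms, where $d$ is the largest number of distinct goods in a bundle. Given $d$, the bound depends on neither the number of goods nor the number of segments. No uniform menu avoids the logarithm: with $K$ segments and $d\ge2$, the worst-case ratio has order $1/K+1/\ln d$. For $n$ costless goods with unrestricted bundling the worst-case ratio is $(1+o(1))/\ln n$, and for one good with convex cost it is $1/2$.

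*JEL Classification:* D42, D82, L11.

## 1. Introduction

### 1.1. Motivation and Results

A firm that can tell groups of customers apart can tailor its offer to each group. Bergemann, Castro and Weintraub (2019), henceforth BCW, bound the value of this ability when the offer is a price for one unit. If the segments' profit functions are concave on a common interval, a uniform price secures half of the discriminating profit, however many segments there are. They close by asking what happens when each segment can be offered a *menu*.

We answer this question in the linear multidimensional screening model, which covers choices of quantity, quality, variety and bundles. Their argument does not carry over, for two reasons. First, with several goods the optimal menu is unknown even for one segment, and it may contain infinitely many lotteries. Second, we cannot replace the optimal profit by the social surplus, because under concavity the surplus can exceed the profit by an arbitrary factor.

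Our uniform menu is the tariff
$$T_p(q)=C(q)+p\,\big(\bar\theta\cdot q-C(q)\big).\tag{1}$$
It prices the bundle $q$ a fraction $p$ of the way from its cost to its highest possible value. With one unit and $p=1/2$, this is the midpoint price of BCW.

We assume free disposal, and we impose the concavity condition of BCW on each good conditional on the values of the others. Theorem 1 shows that a tariff of the form (1) then earns at least $1/(17\ln 4d)$ of the profit from the best segment-specific mechanisms. Here $d$ is the *basket size*, the largest number of distinct goods that one customer can receive. The technology may have economies or diseconomies of scope. If $p$ is drawn at random, the guarantee holds in each segment and requires no information about demand beyond $\bar\theta$. When each customer picks one variety, in any quantity, the guarantee is a constant regardless of the size of the catalog.

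Special technologies give better constants. For one good with convex cost, which is the literal question of BCW, the midpoint tariff earns one half (Proposition 1). For $n$ costless goods with unrestricted bundling, linear prices earn $(1-o(1))/\ln n$ (Proposition 2).

Theorem 2 shows that the last bound cannot be improved asymptotically by *any* uniform mechanism, and that one half already fails with two goods. The reason is that bundling and segmentation are complements. A bundle can earn $\ln n$ times as much as separate sales, but only if its price matches the scale of the segment's values. Theorem 3 determines the worst case, up to constant factors, for every number of segments and every basket size. Propositions 3 and 4 show that the guarantee needs both free disposal and the conditioning in our concavity assumption.

### 1.2. Related Literature

The closest paper is BCW. Malueg and Snyder (2006) bound the gain from discriminating with single prices by the number of segments. Bergemann, Brooks and Morris (2015), Haghpanah and Siegel (2022), and Bergemann, Heumann and Wang (2024) study which divisions of surplus a segmentation can produce. Bergemann, Heumann and Morris (2023) give distribution-free guarantees for constant markups with one-dimensional types. Their guarantees depend on the elasticity of cost and vanish in the limit of an indivisible good. We restrict demand instead, and allow general costs and multidimensional types.

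The screening model goes back to Mussa and Rosen (1978), Armstrong (1996), and Rochet and Choné (1998). Lahr, Niemeyer and Pycia (2026) show that its optimal menus are generically infinite.

A large literature approximates the optimal mechanism for a single known distribution. With independent additive values, separate sales lose a factor of order $\ln n$ (Hart and Nisan 2017; Li and Yao 2013). Allowing a bundle as an alternative gives a constant factor (Babaioff et al. 2014), also with per-item costs (Ma and Simchi-Levi 2015). With arbitrary correlation, deterministic menus have no guarantee (Briest et al. 2009; Hart and Nisan 2019). Positive results under correlation restrict the benchmark to buy-many mechanisms (Chawla, Teng and Tzamos 2019), perturb the values (Psomas, Schvartzman and Weinberg 2019), or depend on the strength of the dependence (Cai and Oikonomou 2021). In our problem the benchmark is unrestricted, costs need not be additive, and one menu must serve all distributions at once.

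We borrow several ideas. Treating the buyer's most valuable good separately comes from Chawla, Malec and Sivan (2010) and Cai, Devanur and Weinberg (2016). Pricing one coordinate at a threshold set by the others goes back to Ronen (2001). The envelope identity for a log-uniform markup is essentially Lemma 3.1 of Chawla, Teng and Tzamos (2019). Our lower bounds start from the equal-revenue bundling example of Hart and Nisan (2017). The main new step, in Lemmas 2–4, is to bound the optimal profit by the consumer surplus under a low markup, for a general technology.

## 2. Model

A monopolist sells $n$ goods. The feasible bundles form a compact set $Q\subset\mathbb R^n_+$ that contains $0$. The cost function $C:Q\to\mathbb R$ is continuous, with $C(0)=0$. The *basket size* is a number $d\in\{1,\dots,n\}$ such that no bundle has more than $d$ positive coordinates. We may always take $d=n$.

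A customer with values $\theta$ obtains utility $\theta\cdot q-t$ from the bundle $q$ and the payment $t$. Values lie in $\Theta=\prod_j[\underline\theta_j,\bar\theta_j]$, where $\underline\theta_j\le0<\bar\theta_j$. Negative values are allowed so that a constant marginal cost can be subtracted from $\theta$ rather than included in $C$. There are $K$ segments. Segment $k$ has share $\alpha_k$ and value distribution $F_k$.

A *mechanism* measurably assigns to each $\theta\in\Theta$ a random bundle $\tilde q(\theta)\in Q$, with mean $q(\theta)$, and a payment $t(\theta)$. It must satisfy
$$u(\theta)\triangleq\theta\cdot q(\theta)-t(\theta)\ \ge\ \max\{0,\ \theta\cdot q(\theta')-t(\theta')\}\qquad\forall\theta,\theta'\in\Theta.$$
Thus $u$ is convex with subgradient $q$. The profit $r(\theta)$ is the payment less the expected cost of $\tilde q(\theta)$. With suprema taken over all mechanisms, define
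$$\Pi(F)\triangleq\sup\mathsf E_F[r],\qquad \Pi^\star\triangleq\sum_k\alpha_k\Pi(F_k),\qquad \Pi^U\triangleq\sup\sum_k\alpha_k\mathsf E_{F_k}[r].$$
We study the *profit ratio* $\Pi^U/\Pi^\star$, for $\Pi^\star>0$, under two assumptions.

**Assumption 1 (Free disposal).** If $q'$ is obtained from $q\in Q$ by setting some coordinates to zero, then $q'\in Q$ and $C(q')\le C(q)$.

**Assumption 2 (Concavity on a common range).** For every segment $k$, every good $j$, and $F_k$-almost every $\theta_{-j}$, the function $s\mapsto s\Pr_{F_k}(\theta_j\ge s\mid\theta_{-j})$ is concave on $[0,\bar\theta_j]$.

For one unit of one good, with values net of cost, Assumption 2 is the assumption of BCW. With independent values it is their assumption for each good. A smooth positive density $f$ on $\prod_j[0,\bar\theta_j]$ satisfies it exactly when $\theta_j\,\partial_j\ln f\ge-2$ for all $j$.

We write $e_j$ for the $j$th unit vector, $y^{-j}$ for the vector $y$ with coordinate $j$ set to zero, and $H_m=\sum_{i=1}^m1/i$.

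## 3. Concave Revenue Functions

### 3.1. A Uniform Tariff

**Theorem 1 (A uniform tariff is a logarithmic approximation).** *Suppose that Assumptions 1 and 2 hold. Let $p_0=(4d)^{-5}$, and draw $p$ from $[p_0,1]$ with density proportional to $1/p$. In every segment $k$, the expected profit of the tariff $T_p$ is at least $\Pi(F_k)/(17\ln 4d)$. Consequently, for some fixed $p$, the tariff $T_p$ earns at least $\Pi^\star/(17\ln 4d)$, and*
$$\frac{\Pi^U}{\Pi^\star}\ge\frac1{17\ln 4d}.$$

We fix one segment, with distribution $F$, and choose units of quantity so that $\bar\theta_j=1$ for all $j$. The proof compares both sides with the social surplus that remains when small values are set to zero. Lemmas 2 and 3 show that no mechanism earns more than three times this truncated surplus. Lemma 4 shows that customers obtain almost as much as the truncated surplus under a low markup. A random markup then converts their surplus into profit.

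We first record what concavity means for one good.

**Lemma 1.** *Let $\xi\le1$ be a random variable. The function $s\Pr(\xi\ge s)$ is concave on $[0,1]$ if and only if the law of $\xi$ has, on $(0,1)$, a density $f$ such that $s^2f(s)$ is non-decreasing.*

*Suppose this holds, and take $f$ right-continuous. Fix $\delta,p\in(0,1)$ and define*
$$\kappa=\delta^2f(\delta),\qquad \gamma=\frac{(1-p+p/\delta)^2}{1-p},\qquad \sigma(s)=\begin{cases}s&\text{if }s<\delta,\\ p+(1-p)s&\text{if }s\ge\delta.\end{cases}$$
*Then, for every measurable $g\ge0$:*

*(a) $\tau\Pr(\tau\le\xi<\delta)\le\kappa$ for all $\tau\ge0$;*

*(b) $\Pr(\xi\ge\tau)\ge\kappa(1/\tau-1)$ for all $\tau\in[\delta,1]$;*

*(c) $\mathsf E[g(2\xi)\mathbf 1\{0<\xi\le1/2\}]\le2\,\mathsf E g(\xi)$;*

*(d) $\mathsf E g(\sigma(\xi))\le\gamma\,\mathsf E g(\xi)$.*

*Proof.* The function $\pi(s)=s\Pr(\xi\ge s)$ on $[0,1]$ is always continuous at the endpoints. Under either condition, $\pi(s)/s$ is locally Lipschitz on $(0,1)$, so a density exists there and $s^2f=\pi-s\pi'$. Hence $(s^2f)'=-s\pi''$ in the sense of distributions, which proves the equivalence.

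We have $f(s)\le\kappa/s^2$ below $\delta$ and $f(s)\ge\kappa/s^2$ above $\delta$. Integration gives (a) and (b). Part (c) follows from $f(s)\le4f(2s)$ and a change of variables. For (d), note that $f(s)\le(1-p+p/\delta)^2f(\sigma(s))$ and $\sigma'=1-p$ on $(\delta,1)$, and that $\sigma$ maps this interval into itself. Moreover, $\sigma$ fixes $1$ and every $s<\delta$, and $\gamma\ge1$. ∎

Define the surplus function
$$W(y)\triangleq\max_{q\in Q}\{y\cdot q-C(q)\},\qquad y\in\mathbb R^n.$$
It is non-negative, non-decreasing and convex. Assumption 1 gives $W(y)=W(y^+)$.

For a cutoff $\delta\in(0,1)$, let $z=z(\theta)$ have coordinates $z_j=\theta_j\mathbf 1\{\theta_j\ge\delta\}$. Let $f_j(\cdot\mid\theta_{-j})$ be the conditional density given by Lemma 1, and put
$$\kappa_j\triangleq\delta^2f_j(\delta\mid\theta_{-j}),\qquad b_j\triangleq\frac{W(z^{-j}+d\delta e_j)-W(z^{-j})}{d\delta}.$$
Both are non-negative functions of $\theta_{-j}$ alone. The next proof shows that $b_j$ acts as a capacity: when $\theta_j<\delta$, any quantity beyond $b_j$ costs at least as much as it is worth.

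**Lemma 2 (Profit from small values).** *For every $\delta\in(0,1)$,*
$$\Pi(F)\le\mathsf E W(z)+(1+H_d)\sum_j\mathsf E[\kappa_jb_j].$$

*Proof.* Let $L=\{j:\theta_j<\delta\}$. For $j\in L$ we have $z^{-j}=z$. Every $\tilde q\in Q$ therefore satisfies
$$z\cdot\tilde q-C(\tilde q)\le W(z)\qquad\text{and}\qquad z\cdot\tilde q+d\delta\tilde q_j-C(\tilde q)\le W(z)+d\delta b_j\quad(j\in L).$$
At most $d$ of the numbers $(\tilde q_j-b_j)^+$ are positive, so their sum over $L$ is at most $d$ times their maximum over $L$. It follows that
$$z\cdot\tilde q-C(\tilde q)\le W(z)-\delta\sum_{j\in L}(\tilde q_j-b_j)^+.$$
Adding $\sum_{j\in L}\theta_j\tilde q_j$ gives
$$\theta\cdot\tilde q-C(\tilde q)\le W(z)+\sum_{j\in L}\theta_j^+\min\{\tilde q_j,b_j\}.\tag{2}$$

Rank the goods in $L$ by $v_j=b_j\theta_j^+$, breaking ties by index. Write $v_{(1)}\ge v_{(2)}\ge\cdots$, padded with zeros, and let $j^*$ be the first good. Fix a mechanism and average (2) over its lottery. The sum in (2) has at most $d$ non-zero terms, and $\min\{\cdot,b_j\}$ is concave. Hence
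$$r(\theta)\le W(z)+\Big[\theta_{j^*}^+\min\{q_{j^*}(\theta),b_{j^*}\}-u(\theta)\Big]+\sum_{i=1}^dv_{(i+1)},\tag{3}$$
where the bracket is omitted if $L$ is empty.

*The first good.* Fix $j$ and $\theta_{-j}$. The function $\varphi(s)=\min\{q_j(s,\theta_{-j}),b_j\}$ is non-decreasing. Let $\tau_a=\inf\{s\ge0:\varphi(s)>a\}$. If $0\le\theta_j<\delta$, then $u(\theta)\ge\int_0^{\theta_j}\varphi$, and so
$$\theta_j^+\varphi(\theta_j)-u(\theta)\le\int_0^{\varphi(\theta_j)}\tau_a\,da\le\int_0^{b_j}\tau_a\mathbf 1\{\tau_a\le\theta_j<\delta\}\,da\triangleq\psi_j(\theta).$$
If $\theta_j<0$, the left side is non-positive. Since every $\psi_j\ge0$, the bracket in (3) is at most $\sum_j\psi_j$. Lemma 1(a) gives $\mathsf E[\psi_j\mid\theta_{-j}]\le\kappa_jb_j$.

*The other goods.* Let $w_{ji}$ be the $i$th largest of the numbers $v_l$, $l\in L\setminus\{j\}$. While $\theta_j$ stays below $\delta$, neither $z$ nor $L$ changes. On that event $w_{ji}$ is thus a function of $\theta_{-j}$. If $v_{(i+1)}>0$, each of the first $i$ goods satisfies $b_j\theta_j\ge w_{ji}=v_{(i+1)}$. Therefore
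$$v_{(i+1)}\le\frac1i\sum_jw_{ji}\mathbf 1\{\theta_j<\delta,\ b_j\theta_j\ge w_{ji}\}.\tag{4}$$
By Lemma 1(a), the $j$th term of the sum has conditional expectation at most $\kappa_jb_j$. Summing over $i\le d$ and taking expectations in (3) completes the proof. ∎

We now set
$$\delta=\frac1{45d^4},\qquad B=\Big[\frac1{15d},\frac12\Big].$$
The next lemma charges the second term of Lemma 2 to customers with values in $B$. The difficulty is that, with economies of scope, the marginal contributions of the goods can add up to much more than the surplus.

**Lemma 3 (Charging small values to large values).**
$$\ln(7.5\,d)\sum_j\mathsf E[\kappa_jb_j]\le2\,\mathsf E W(z).$$

*Proof.* Call good $j$ *essential* at $y\in\mathbb R^n_+$ if $W(y)>W(y^{-j})$. An essential good has positive quantity in every bundle that attains $W(y)$. Hence at most $d$ goods are essential at $y$. Define
$$G(y)\triangleq\max\Big\{W(y),\ \max_{l:\,y_l\in B}W(y+y_le_l)\Big\}.$$

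*Step 1: the expectation of $G$.* Let $g_l(y)=W(y)\mathbf 1\{l\text{ is essential at }y\}$. If $W(z+z_le_l)>W(z)$, then $l$ is essential at $z+z_le_l$. Thus
$$G(z)\le W(z)+\sum_l\mathbf 1\{\theta_l\in B\}\,g_l(z+z_le_l).$$
By Lemma 1(c), applied conditionally on $\theta_{-l}$, the $l$th term has expectation at most $2\mathsf E g_l(z)$. Since $\sum_lg_l\le dW$,
$$\mathsf E G(z)\le(1+2d)\,\mathsf E W(z).\tag{5}$$

*Step 2: a pointwise bound.* Let $M=\{j:\theta_j\in B\}$, and suppose it is non-empty. Choose $l\in M$ to minimize $W(z^{-l})$. Because $\theta_l\ge d\delta$, convexity gives
$$\theta_lb_l\le W(z)-W(z^{-l})\le W(z).\tag{6}$$
For $j\in M\setminus\{l\}$, put $\eta=d\delta/\theta_j\le1/3$. Then
$$z^{-j}+d\delta e_j=\eta\,z^{-l}+\eta\,(z^{-j}+z_le_l)+(1-2\eta)\,z^{-j}.$$
Apply $W$, subtract $W(z^{-j})$, and divide by $\eta$. By convexity and the choice of $l$,
$$\theta_jb_j\le W(z^{-l})+W(z^{-j}+z_le_l)-2W(z^{-j})\le G(z^{-j}).\tag{7}$$

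*Step 3: integration.* For $\theta_j\in B$ let $\omega_j=\kappa_j/(\theta_j^2f_j(\theta_j\mid\theta_{-j}))$, with $0/0=0$. Otherwise let $\omega_j=0$. Lemma 1 gives $0\le\omega_j\le1$. From (6) and (7),
$$\sum_j\omega_j\theta_jb_j\le W(z)+\sum_j\omega_j\mathbf 1\{b_j>0\}\,G(z^{-j}).\tag{8}$$
We have $\mathsf E[\omega_j\theta_j\mid\theta_{-j}]=\kappa_j\int_Bs^{-1}ds=\kappa_j\ln(7.5\,d)$. So the left side of (8) has the expectation that we wish to bound. For the right side, Lemma 1(b) gives
$$\mathsf E[\omega_j\mid\theta_{-j}]=\kappa_j(15d-2)\le\frac{\kappa_j(45d^3-1)}{3d^2}\le\frac{\Pr(\theta_j\ge d\delta\mid\theta_{-j})}{3d^2}.$$
The factor $\mathbf 1\{b_j>0\}G(z^{-j})$ depends only on $\theta_{-j}$, and $G(z^{-j})\le G(z)$. If $b_j>0$ and $\theta_j\ge d\delta$, then $j$ is essential at $z$. The last sum in (8) therefore has expectation at most
$$\frac1{3d^2}\,\mathsf E\Big[G(z)\sum_j\mathbf 1\{j\text{ is essential at }z\}\Big]\le\frac{\mathsf E G(z)}{3d}\le\mathsf E W(z),$$
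where the last inequality is (5). ∎

Under the tariff $T_p$, a customer's utility is
$$u_p(\theta)\triangleq\max_{q\in Q}\{\theta\cdot q-T_p(q)\}.$$
For $p<1$ this equals $(1-p)W\big((\theta-p\bar\theta)/(1-p)\big)$.

**Lemma 4 (Consumer surplus under a low markup).** $\mathsf E W(z)\le1.1\,\mathsf E u_{p_0}(\theta)$.

*Proof.* Take $\sigma$ and $\gamma$ from Lemma 1 with $p=p_0$. For a set $S$ of $d$ goods, let $\sigma_S$ apply $\sigma$ to the coordinates in $S$ and leave the others unchanged. Let $z_S$ agree with $z$ on $S$ and vanish elsewhere, and put $V_S(\theta)=W(z_S)$. This function is non-decreasing and depends only on the coordinates in $S$. By the definition of $d$, we have $W(z)=\max_SV_S(\theta)$. Order the sets, and let $A_S$ consist of the types for which $S$ is the first maximizer.

We claim that the images $\sigma_S(A_S)$ are disjoint. Suppose that $\sigma_S(\theta)=\sigma_{S'}(\theta')$, with $\theta\in A_S$ and $\theta'\in A_{S'}$. On $S\cap S'$ the two types agree, since $\sigma$ is injective. On $S\setminus S'$ we have $\theta'_j=\sigma(\theta_j)\ge\theta_j$. Hence $V_S(\theta')\ge V_S(\theta)$, and symmetrically $V_{S'}(\theta)\ge V_{S'}(\theta')$. It follows that
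$$V_S(\theta)\ge V_{S'}(\theta)\ge V_{S'}(\theta')\ge V_S(\theta')\ge V_S(\theta).$$
Both sets are then maximizers at both types, which forces $S=S'$.

Let $g_S$ equal $u_{p_0}/(1-p_0)$ on $\sigma_S(A_S)$ and zero elsewhere. Since $W(y)=W(y^+)$, every $\theta\in A_S$ satisfies $g_S(\sigma_S(\theta))\ge W(z_S)=W(z)$. Apply Lemma 1(d) to the coordinates in $S$ one at a time, conditioning each time on all other coordinates. This gives
$$\mathsf E[W(z)\mathbf 1_{A_S}]\le\mathsf E g_S(\sigma_S(\theta))\le\gamma^d\,\mathsf E g_S(\theta).$$
Sum over $S$ and use disjointness. The lemma follows because
$$\frac{\gamma^d}{1-p_0}\le\Big(1+\frac{p_0}{\delta(1-p_0)}\Big)^{2d}\le e^{90/1023}<1.1.\qquad∎$$

*Proof of Theorem 1.* We have $1+H_d\le2+\ln d\le\ln(7.5\,d)$. Lemmas 2, 3 and 4 therefore give
$$\Pi(F)\le3\,\mathsf E W(z)\le3.3\,\mathsf E u_{p_0}(\theta).\tag{9}$$

Fix $\theta$. The function $p\mapsto u_p(\theta)$ is a maximum of affine functions with bounded slopes $-(\bar\theta\cdot q-C(q))$. Wherever it is differentiable, the profit of $T_p$ from this customer is $r_p(\theta)=-p\,\partial_pu_p(\theta)$, however ties are broken. Also $u_1(\theta)=0$, because $\theta\le\bar\theta$. Hence
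$$\int_{p_0}^1r_p(\theta)\,\frac{dp}p=u_{p_0}(\theta).$$
The random tariff thus earns $\mathsf E u_{p_0}/(5\ln4d)$. By (9), this is at least $\Pi(F)/(17\ln4d)$. Summing over segments and choosing a value of $p$ that does at least as well as the average proves the remaining claims. ∎

The seller thus has two ways to obtain the guarantee. She can draw $p$ at random, knowing only $C$ and $\bar\theta$. Or she can choose the single number $p$ against aggregate demand.

### 3.2. Separable Technologies

When costs are separable and convex, a fixed markup suffices.

**Proposition 1 (Midpoint tariff).** *Suppose that Assumption 2 holds, $Q=\prod_j[0,\bar q_j]$, and $C(q)=\sum_j\int_0^{q_j}c_j(a)\,da$, where each $c_j$ is non-negative and non-decreasing. Then $T_{1/2}$ earns at least $\Pi(F_k)/(2+2H_{n-1})$ in every segment. In particular, with one good it earns at least $\Pi^\star/2$.*

*Proof.* Normalize $\bar\theta_j=1$. Let $D_j(s)=\Pr(\theta_j\ge s\mid\theta_{-j})$ and
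$$R_j=\int_0^{\bar q_j}\sup_s\,(s-c_j(a))^+D_j(s)\,da.$$
For $c\in[0,1)$, the function $(s-c)^2f_j(s\mid\theta_{-j})$ is non-decreasing on $(c,1)$. By Lemma 1, applied to $(\theta_j-c)/(1-c)$, the function $(s-c)D_j(s)$ is concave on $[c,1]$. As in BCW, its value at the midpoint is at least half its maximum. The tariff $T_{1/2}$ sells the $a$th increment of good $j$ at the non-decreasing marginal price $(1+c_j(a))/2$. It therefore earns at least $\frac12\sum_j\mathsf E R_j$.

For the upper bound, rank all goods by their surplus $v_j=\int_0^{\bar q_j}(\theta_j-c_j(a))^+da$, and let $j^*$ be the first. By Jensen's inequality, every mechanism satisfies
$$r(\theta)\le\Big[\int_0^{q_{j^*}(\theta)}(\theta_{j^*}-c_{j^*}(a))\,da-u(\theta)\Big]+\sum_{i=1}^{n-1}v_{(i+1)}.$$
Put $\tau_{ja}=\inf\{s\ge0:q_j(s,\theta_{-j})>a\}$. As in Lemma 2, the bracket is at most
$$\sum_j\int_0^{\bar q_j}(\tau_{ja}-c_j(a))^+\mathbf 1\{\theta_j\ge\tau_{ja}\}\,da,$$
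whose expectation is at most $\sum_j\mathsf E R_j$.

Next, $v_j$ is continuous and non-decreasing in $\theta_j$, so $w\Pr(v_j\ge w\mid\theta_{-j})\le R_j$ for every $w\ge0$. The counting argument behind (4) then gives $\mathsf E v_{(i+1)}\le\frac1i\sum_j\mathsf E R_j$. Thus $\Pi(F_k)\le(1+H_{n-1})\sum_j\mathsf E R_j$. ∎

**Proposition 2 (Linear prices).** *Suppose that Assumption 2 holds, $Q=[0,1]^n$ and $C=0$. Let $h=1+H_n$. The item prices $\bar\theta_j/(1+\sqrt h)$ earn at least $\Pi(F_k)/(1+\sqrt h)^2$ in every segment.*

*Proof.* Apply Lemma 2 with $d=n$ and $\delta=1/(1+\sqrt h)$. After the change of units, $b_j$ is the original $\bar\theta_j$. Let $D_j$ be the probability that good $j$ sells. Then $\mathsf E W(z)\le\sum_j\bar\theta_jD_j$, and Lemma 1(b) gives $\mathsf E\kappa_j\le\delta D_j/(1-\delta)$. Hence
$$\Pi(F_k)\le\Big(\frac1\delta+\frac h{1-\delta}\Big)\sum_j\delta\bar\theta_jD_j=(1+\sqrt h)^2\sum_j\delta\bar\theta_jD_j.$$
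The last sum is the revenue from the item prices. ∎

### 3.3. Tightness

We now show that more elaborate uniform menus do not remove the logarithm. In this subsection $Q=\Theta=[0,1]^n$ and $C=0$.

Adding $u(0)$ to all payments, we may assume that $u(0)=0$. Incentive compatibility for type $0$ then gives $t\ge0$. Extend $u$ to $\mathbb R^n_+$ by $u(y)=\sup_\theta\{y\cdot q(\theta)-t(\theta)\}$. The extension is convex, non-decreasing, and $1$-Lipschitz for the norm $\|\cdot\|_1$.

**Lemma 5 (Payments along a ray).** *For every $\rho>1$ and $\theta\in[0,1]^n$,*
$$\sum_{i\ge0}\rho^i\,t(\rho^{-i}\theta)\le\frac{u(\rho\theta)}{\rho-1}\le\frac\rho{\rho-1}\,\|\theta\|_1.$$

*Proof.* For $y\in[0,1]^n$ we have $u(\rho y)\ge\rho y\cdot q(y)-t(y)=\rho u(y)+(\rho-1)t(y)$. Take $y=\rho^{-i}\theta$, multiply by $\rho^i$, and sum over $i$. The terms in $u$ telescope. ∎

Let $X_1,\dots,X_n$ be independent with $\Pr(X_j\ge s)=1/s$ for $s\ge1$, and define
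$$\lambda_n\triangleq\frac1n\sup_P\ P\Pr(\|X\|_1\ge P).$$

**Theorem 2 (Tightness).** *Let $Q=\Theta=[0,1]^n$ and $C=0$. Over all finite segmentations that satisfy Assumption 2,*
$$\frac1{(1+\sqrt{1+H_n})^2}\le\inf_{\alpha,F}\frac{\Pi^U}{\Pi^\star}\le\frac1{1+\lambda_n}.$$
*The upper bound holds even if values are independent within each segment. It equals $1/2$ for $n=1$ and is below $0.44$ for $n=2$. As $n\to\infty$, the infimum is $(1+o(1))/\ln n$.*

*Proof.* The lower bound is Proposition 2. For the upper bound, fix $\rho>1$ and an integer $m$, and put
$$\beta=\frac\rho{\rho-1},\qquad\varepsilon_k=\frac{\rho^{1-k}}{12n},\qquad\ell=\beta\ln(1/\varepsilon_m).$$
We leave the segment weights unnormalized.

For $k\le m$, segment $k$ is the law of $\varepsilon_kX$ conditional on the event $E_k=\{\varepsilon_kX\in[0,1]^n\}$. Its weight is $\Pr(E_k)/\varepsilon_k$. Its values are independent, with densities proportional to $s^{-2}$ on $[\varepsilon_k,1]$. We add $n$ further segments, namely point masses at $e_1,\dots,e_n$, each with weight $\ell$. All segments satisfy Assumption 2 by Lemma 1.

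*Uniform profit.* A uniform mechanism earns $\mathsf E Z$ from the first $m$ segments, where
$$Z=\sum_{k\le m}\mathbf 1_{E_k}\,\frac{t(\varepsilon_kX)}{\varepsilon_k}.$$
Outside $E_m$ we have $Z=0$. On $E_m$, let $X_j$ be the largest coordinate of $X$, and let $\varepsilon$ be the largest $\varepsilon_k$ with $\varepsilon_kX_j\le1$. We use Lemma 5, then the monotonicity of $u(sX)/s$ in $s$, and then the Lipschitz property:
$$Z\le\beta\,\frac{u(\rho\varepsilon X)}{\rho\varepsilon}\le\beta\,\frac{u(\rho X/X_j)}{\rho/X_j}\le\beta X_j\big(u(e_j)+\rho-1\big)+\beta\sum_{l\ne j}X_l.$$
The second largest coordinate exceeds $s$ with probability at most $n^2/s^2$. Hence the last sum has a finite mean $\mu_n$ that depends only on $n$. Also $\mathsf E[X_j\mathbf 1\{X_j\le1/\varepsilon_m\}]=\ln(1/\varepsilon_m)$ for each fixed $j$. Therefore
$$\mathsf E Z\le\ell\sum_j\big(u(e_j)+\rho-1\big)+\beta\mu_n.$$
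The customer at $e_j$ pays at most $1-u(e_j)$. Adding these segments gives $\Pi^U\le n\rho\ell+\beta\mu_n$.

*Discriminating profit.* For any $P$, the seller can offer the grand bundle at price $\varepsilon_kP$ in segment $k$ and charge $1$ to each point mass. So
$$\Pi^\star\ge n\ell+\sum_{k\le m}P\Pr(\{\|X\|_1\ge P\}\cap E_k).$$
As $m\to\infty$, we have $\ell/m\to\beta\ln\rho$ and $\Pr(E_m)\to1$. After optimizing over $P$, the infimum of the ratio is at most $\rho\beta\ln\rho/(\beta\ln\rho+\lambda_n)$. This tends to $1/(1+\lambda_n)$ as $\rho\downarrow1$.

*The constants.* Clearly $\lambda_1=1$. Integration gives $P\Pr(X_1+X_2\ge P)=2+2\ln(P-1)/P$ for $P\ge2$. Taking $P=5$ shows that $\lambda_2>1.277$. In general, $\min\{X_j,n\}$ has mean $1+\ln n$ and variance at most $2n$. For $a>0$, Cantelli's inequality gives
$$\Pr\big(\|X\|_1\ge n(1+\ln n-a)\big)\ge\frac{a^2}{a^2+2}.\tag{10}$$
Taking $a=\sqrt{\ln n}$ gives $\lambda_n\ge(1-o(1))\ln n$. ∎

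For costless goods, linear prices are thus asymptotically optimal in the worst case among all uniform mechanisms. Each of the first $m$ segments is best exploited by a bundle discount at its own scale. Lemma 5 says that one menu cannot offer all of these discounts profitably, because customers at higher scales take the discounts meant for lower ones.

## 4. Profit Performance in General Environments

BCW show that the guarantee can vanish for one good if either concavity or the common range is dropped. We examine the two requirements that arise only with several goods.

### 4.1. Significance of Free Disposal

**Proposition 3 (Goods that cannot be unbundled).** *Without Assumption 1, the profit ratio can be at most $1/n+\epsilon$ for any $\epsilon>0$, even with zero costs and under Assumption 2.*

*Proof.* Let $Q=\{0,(1,\dots,1)\}$, $C=0$ and $\bar\theta_j=A^j$, with $A>1$. Segment $j$ is a point mass at $A^je_j$ with unnormalized weight $A^{-j}$. Then $\Pi^\star=n$. A uniform mechanism sells a single object, so a posted price is optimal (Riley and Zeckhauser 1983). The price $A^j$ earns $A^j\sum_{i\ge j}A^{-i}\le A/(A-1)$. Let $A\to\infty$. ∎

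### 4.2. Significance of Conditional Concavity

It is tempting to require concavity only of the unconditional revenue from each good. This is not enough.

**Proposition 4 (Failure of unconditional concavity).** *Let $Q=\Theta=[0,1]^2$ and $C=0$. The profit ratio can be arbitrarily small even though $s\Pr_{F_k}(\theta_j\ge s)$ is concave on $[0,1]$ for all $j$ and $k$.*

*Proof.* We use the following result of Hart and Nisan (2019). For every $N$ there is a bounded random vector $V\in\mathbb R^2_+$ whose optimal revenue is more than $N$ times its revenue from separate sales. In particular, the optimal revenue is at least $NR$, where $R=\max_j\sup_ss\Pr(V_j\ge s)>0$.

Let $V'=V+(R,R)$ and $Y=UV'$, where $U$ is independent of $V$ with density $2/s^2$ on $[1,2]$. The optimal revenue from $Y$ is also at least $NR$. Indeed, raising the price of each option $q$ by $R\|q\|_1$ makes $V'$ choose as $V$ did, and incentive compatibility makes payments non-decreasing along rays.

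We have $\Pr(V'_j\ge s)\le2R/s$. The density of $Y_j$ vanishes below $R$, and at $s$ it equals
$$\mathsf E\big[2V_j's^{-2}\mathbf 1\{s/2\le V'_j\le s\}\big]\le8R/s^2.$$
Take $\varepsilon$ small enough that $\varepsilon Y\in[0,1]^2$. Starting from the law of $\varepsilon Y$, add mass on the two axes until each marginal has density exactly $8R\varepsilon/s^2$ on $[\varepsilon R,1]$. Call the resulting finite measure $\nu_\varepsilon$. The rest of each marginal is an atom at zero. By Lemma 1, both unconditional revenue functions are concave.

Let $\varepsilon_k=2^{1-k}\varepsilon$, and let segment $k$, including its weight, be $\nu_{\varepsilon_k}/\varepsilon_k$. Since payments can be taken non-negative, $\Pi^\star\ge KNR$. By Lemma 5, a uniform mechanism earns at most $2\mathsf E\|Y\|_1$ from all the copies of $Y$ together. The mass added on one axis of one segment poses a single-good problem, in which no price, and hence no mechanism, earns more than $8R$. Therefore
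$$\frac{\Pi^U}{\Pi^\star}\le\frac{2\,\mathsf E\|Y\|_1+16KR}{KNR}.$$
Let $K\to\infty$ and then $N\to\infty$. ∎

## 5. Worst-Case Performance

The construction in Theorem 2 uses many segments. In fact, about $\ln d$ segments already produce a loss of the same order.

**Theorem 3 (Number of segments and basket size).** *Let $K\ge1$ and $d\ge2$. Over all environments with $K$ segments and basket size $d$ that satisfy Assumptions 1 and 2,*
$$\max\Big\{\frac1K,\ \frac1{17\ln4d}\Big\}\le\inf\frac{\Pi^U}{\Pi^\star}\le\frac{29}K+\frac6{\ln d}.$$

*Proof.* For the bound $1/K$, take any mechanism for a segment that maximizes $\alpha_k\Pi(F_k)$. Delete the options on which the seller loses money, add the null option, and take the closure of the remaining menu. Customers who generated non-negative profit keep their choices, and every customer now generates non-negative profit. Offering this menu to everybody shows that $\Pi^U\ge\Pi^\star/K$. The other lower bound is Theorem 1.

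For the upper bound, use the construction of Theorem 2 with $n=d$, $\rho=2$ and $m=K$, omitting the point masses. Lemma 5 gives $Z\le2\|X\|_1\mathbf 1_{E_K}$. Hence
$$\Pi^U\le2d\ln(1/\varepsilon_K)=2d\,(K\ln2+\ln6d).$$
By (10) with $a=1$, we have $\Pr(\|X\|_1\ge d\ln d)\ge1/3$. Each event $E_k$ fails with probability at most $d\varepsilon_k\le1/12$. Bundle prices $\varepsilon_k\,d\ln d$ therefore give $\Pi^\star\ge Kd\ln d/4$. It follows that
$$\frac{\Pi^U}{\Pi^\star}\le\frac{8\ln2}{\ln d}+\frac{8\ln6d}{K\ln d}\le\frac6{\ln d}+\frac{29}K.\qquad∎$$

Up to constant factors, the largest possible gain from segmentation is thus $\min\{K,\ln d\}$. For $d=1$, Theorem 1 bounds it by a constant.

## 6. Connection to Sequential Screening

Consider the multi-product version of the model of Krähmer and Strausz (2015) and Bergemann, Castro and Weintraub (2020). A buyer privately learns an interim type $k$ with probability $\alpha_k$ and selects a contract. She then learns $\theta\sim F_k$ and may withdraw at no cost. Let $\Pi^{seq}$ be the seller's optimal profit.

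The comparison made by BCW applies here. Ex-post incentive compatibility and participation make each contract a mechanism in the sense of Section 2. Dropping the interim incentive constraints gives $\Pi^{seq}\le\Pi^\star$. On the other hand, a tariff that ignores the interim report satisfies every constraint. Theorem 1 and Proposition 1 give the following.

**Corollary 1 (Static tariffs in sequential screening).** *Under Assumptions 1 and 2 and ex-post participation, some static tariff $T_p$ earns at least $\Pi^{seq}/(17\ln4d)$. With one good and convex cost as in Proposition 1, $T_{1/2}$ earns at least $\Pi^{seq}/2$.*

## 7. Conclusion

Under free disposal and conditional concavity on a common range, the worst-case value of tailoring menus to segments is governed by how many goods a customer can buy together. Once the basket size is fixed, a larger catalog, a finer segmentation, or a more complicated technology cannot push the gain beyond a logarithmic factor. A one-parameter family of cost-plus tariffs attains this order, and no uniform mechanism has a better one.

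We have not optimized the constant $17$. For costless goods, Theorem 2 identifies the leading term as $n$ grows, but the exact worst-case ratio remains open for every $n\ge2$.
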